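# Sharp worst-case gaps of convex splitting conditions for global optimality in mixed integer nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global optimality conditions of Quan and Li for box constrained mixed integer problems split the objective into a convex or concave function and a diagonal quadratic. We determine how much is gained when the quadratic is replaced by an arbitrary sum of functions of at most $k$ variables, minimized exactly. The necessary condition becomes sufficient at $k=2$. The sufficient condition retains a large gap. For polynomials of fixed degree $d\ge3$ in $n$ variables and $1\le k<d$, its worst-case gap, divided by the range of the objective on the box, has exact order $\sqrt n$ if $d=3$, $n^{2/3}$ if $(d,k)=(4,3)$, and $n$ in all other cases. The lower bounds persist when the feasible set is covered by up to $e^{\delta n}$ boxes, for some $\delta>0$ depending on $d$. For smooth objectives with range at most one and second derivative at most one with respect to the maximum norm, the order is $n$ even when $k$ is a small constant times $n$.

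**Keywords:** Global optimality conditions; Mixed integer nonlinear programming; Box constraints; Lower bounds

(2020 MSC 90C46, 90C26, 90C11)

## 1 Introduction

We study the mixed integer problem

$$(\text{MINP})\quad\begin{cases}\min\ f(x),\\ \text{s.t. } x\in S=S_1\times\cdots\times S_n,\end{cases}$$

where each $S_i$ is a compact interval or a finite set of consecutive integers, with at least two points. After an affine change of each variable, $S_i$ is $[-1,1]$ or an equally spaced grid with endpoints $\pm1$. The function $f$ is of class $C^2$ near $B=[-1,1]^n$.

Quan and Li [1] have given two conditions for a point $\bar x$ to solve MINP. Both compare $f$ with a diagonal quadratic $h$ such that $\nabla h(\bar x)=\nabla f(\bar x)$, and both test whether $\bar x$ minimizes $h$ over $S$. The test is necessary when $f-h$ is concave on $B$, and sufficient when $f-h$ is convex on $B$. These two implications hold for any differentiable $h$. The diagonal form only makes $h$ easy to minimize, so it is natural to ask what a larger class of functions would achieve.

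Several classes have been used. Beck and Teboulle [2] and Jeyakumar, Rubinov and Wu [3] have obtained diagonal conditions for quadratic problems. Jeyakumar, Li and Srisatkunarajah [4] have worked with separable polynomials. Adjiman *et al.* [5] have used diagonal quadratics to construct the αBB underestimators, and Skjäl *et al.* [6] have added bilinear terms.

Worst-case estimates are known for some related relaxations. Nesterov [7] and Ye [8] have shown that the semidefinite bound for binary and box constrained quadratic problems errs by at most a constant times the range of the objective. Boland *et al.* [9] have proved that the McCormick relaxation of a bilinear function loses a factor of exact order $\sqrt n$. Hsieh *et al.* [10] have proved an $O(\sqrt n)$ guarantee for a sum-of-squares relaxation of multilinear cubic forms on the hypercube. We know of no earlier result that determines the gap of the splitting in Ref. [1] beyond degree two, or that bounds all splittings with terms in few variables at once.

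In this paper $h$ is *$k$-local*, that is, a sum of arbitrary functions of at most $k$ variables each. This class contains all polynomials of degree at most $k$. In Section 2 we show that $k=2$ makes the necessary condition exact. The main results concern the sufficient condition. For polynomials of fixed degree $d\ge 3$ and $1\le k<d$, its worst-case gap relative to the range of $f$ on $B$ has order

$$\rho_{d,k}(n)=\begin{cases}n^{1/2},& d=3,\\ n^{2/3},& d=4,\ k=3,\\ n,&\text{otherwise.}\end{cases}$$

Section 3 proves the lower bounds, which survive exponentially many subdivisions, and a version for smooth functions. Section 4 proves the matching upper bounds. A diagonal quadratic attains the optimal order for every such pair $(d,k)$ except $(4,3)$.

## 2 Necessary global optimality conditions for MINP

We begin with notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. The coordinatewise product is $x\circ y$, and $\preceq$ is the semidefinite order. We put $\operatorname{osc}f=\max_Bf-\min_Bf$, and $x^A=\prod_{a\in A}x_a$ for an index set $A$.

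For $\bar x\in S$, consider the following condition.

**[NC$_k$]** The point $\bar x$ minimizes over $S$ every $k$-local $h\in C^2(\mathbf R^n)$ such that $h-f$ is convex on $B$ and $\nabla h(\bar x)=\nabla f(\bar x)$.

Every such $h$ satisfies

$$h(x)-h(\bar x)\ge f(x)-f(\bar x),\qquad x\in B.\tag{1}$$

Hence [NC$_k$] holds at every global minimizer. Theorem 2.1 of Ref. [1] is the case of diagonal quadratics.

**Theorem 2.1** (Exact necessary condition) A point $\bar x\in S$ is a global minimizer of MINP if and only if [NC$_2$] holds.

**Proof** Suppose that $y\in S$ and $\varepsilon=f(\bar x)-f(y)>0$. We construct a function violating [NC$_2$]. We may assume $y_1\ne\bar x_1$. Use the affine coordinates

$$t=\frac{x_1-\bar x_1}{y_1-\bar x_1},\qquad u_i=x_i-\bar x_i-t(y_i-\bar x_i),\quad i\ge2.$$

Then $\bar x$ and $y$ become $(0,0)$ and $(1,0)$, the box becomes a compact convex set $B'$, and $f$ becomes $F(t,u)$. Choose $a\in C^2(\mathbf R)$ with $a(0)=F(0,0)$, $a'(0)=F_t(0,0)$, and $a''(t)=F_{tt}(t,0)+\varepsilon$ whenever $(t,0)\in B'$. With $\tau=\max_{B'}|t|$, let

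$$h_0=a(t)+\nabla_uF(0,0)^Tu,\qquad G=(9\tau^2+t^2)\|u\|^2.$$

On $B'$, the second derivative of $G$ in a unit direction $(s,z)$ is

$$2s^2\|u\|^2+8ts\,u^Tz+2(9\tau^2+t^2)\|z\|^2\ \ge\ s^2\|u\|^2+2\tau^2\|z\|^2.$$

It vanishes only when $u=z=0$, and there the second derivative of $h_0-F$ equals $\varepsilon$. By compactness, $h_0+\lambda G-F$ is convex on $B'$ for large $\lambda$.

The function $h=h_0+\lambda G$ has the same gradient as $F$ at $(0,0)$, and each of its terms involves only $x_1$ and at most one other variable. Finally,

$$h(1,0)=f(y)+\varepsilon/2<f(\bar x)=h(0,0).$$

So [NC$_2$] fails. ∎

***Remark* 1** The compactness step is that of the Finsler–Debreu lemma [11]. Since $h$ is built from a better point $y$, the theorem describes the strength of the condition and does not give an algorithm.

The next example shows that $k=1$ is not enough.

**Example 2.2** Let $f(x)=-(1+x_1)(1+x_2)$ and $\bar x=(-1,-1)^T$. Changing one coordinate of $\bar x$ does not change $f$. By (1), it cannot decrease any $h$ allowed in [NC$_1$]. Such an $h$ is separable, so $\bar x$ minimizes it. Thus [NC$_1$] holds at a global maximizer of a nonconstant function.

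## 3 Lower bounds for sufficient global optimality conditions

A *box* is a set $R=\prod_i[c_i-r_i,c_i+r_i]$ with $r_i\ge0$ and $c_i\pm r_i\in S_i$. Define

$$\beta_k(f,R)=\sup\Big\{\inf_R(f-h)+\inf_{S\cap R}h\ :\ h\text{ is $k$-local on }R,\ f-h\text{ is convex on }R\Big\}.$$

No smoothness is required of $h$. The number $\beta_k(f,R)$ is nondecreasing in $k$ and at most $\min_{S\cap R}f$. Therefore

$$[\mathrm{SC}_k]\qquad f(\bar x)=\beta_k(f,B)$$

is sufficient for the global optimality of $\bar x\in S$. Condition [SC] of Ref. [1] implies [SC$_1$], because under it $\bar x$ minimizes both $f-h$ on $B$ and $h$ on $S$. The *gap* $\min_Sf-\beta_k(f,B)$ is the best tolerance to which these splittings can certify a global minimizer.

We need three lemmas. The first says that a small cover contains a large box.

**Lemma 3.1** If at most $e^\tau$ boxes cover $S$, then one of them satisfies $\sum_i(1-r_i)\le2\tau$.

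**Proof** Give each $S_i$ its uniform probability measure. The $i$-th side of a box has measure $r_i$ if $S_i$ is an interval, and $(r_i\ell+1)/(\ell+1)$ if $S_i$ has $\ell+1\ge2$ points. Both are at most $(1+r_i)/2\le e^{-(1-r_i)/2}$. Some box has product measure at least $e^{-\tau}$, and the claim follows. ∎

Our objectives have the form

$$f=\sum_{j=1}^bf_j(x,w_j),\qquad x\in\mathbf R^V,\quad w_1,\dots,w_b\in\mathbf R^W,\tag{2}$$

where $V$ and $W$ are disjoint finite sets. Here $x$ denotes only the shared block of variables. Given a box $R$, we fix each unused coordinate at $c_i+r_i$ and write $\tilde\psi(\cdot)=\psi(c+r\circ\cdot)$ for a function $\psi$ rescaled to the cube.

Call a random vector $(\xi,\omega)\in\{\pm1\}^V\times\{\pm1\}^W$ *$k$-admissible* if it has two properties:

- $(\xi,-\omega)$ has the same law as $(\xi,\omega)$.
- Every set of at most $k$ coordinates that includes a coordinate of $\omega$ consists of independent uniform signs.

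Recall that random signs are independent and uniform exactly when every nonempty product of them has mean zero.

**Lemma 3.2** Let $f$ have the form (2), let $R$ be a box, and let $(\xi^j,\omega^j)$ be $k$-admissible for $j=1,\dots,b$. Put $\gamma_j=\mathbb E[\tilde f_j(\xi^j,0)-\tilde f_j(\xi^j,\omega^j)]$. Then

$$\beta_k(f,R)\le\max_Bf-\sum_{j=1}^b\gamma_j.$$

**Proof** Let $h$ be $k$-local, with $\varphi=f-h$ convex on $R$. Let $X,U_1,\dots,U_b$ be independent uniform sign vectors. For a function $\psi$ on $R$, define

$$\Delta_j\psi(x,w)=\mathbb E\big[\tilde\psi(x,U_1,\dots,U_{j-1},w,0,\dots,0)-\tilde\psi(x,U_1,\dots,U_{j-1},0,0,\dots,0)\big].$$

Convexity and the symmetry in $\omega^j$ give $\mathbb E\Delta_j\varphi(\xi^j,\omega^j)\ge0$. Hence

$$\mathbb E\Delta_jh(\xi^j,\omega^j)\le\mathbb E\Delta_jf(\xi^j,\omega^j)=-\gamma_j.$$

A term of $h$ that involves no coordinate of $w_j$ contributes nothing to $\Delta_jh$. Any other term contributes a function of a set of at most $k$ coordinates of $(x,w)$, and this set includes a coordinate of $w$. By admissibility,

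$$\mathbb E\Delta_jh(X,U_j)=\mathbb E\Delta_jh(\xi^j,\omega^j)\le-\gamma_j.$$

Summing over $j$ gives $\mathbb E\tilde h(X,U)\le\mathbb E\tilde h(X,0)-\sum_j\gamma_j$, where $U=(U_1,\dots,U_b)$. The point $(X,U)$ corresponds to a vertex of $R$, which lies in $S$. Therefore

$$\inf_R\varphi+\inf_{S\cap R}h\le\mathbb E\tilde\varphi(X,0)+\mathbb E\tilde h(X,U)\le\mathbb E\tilde f(X,0)-\sum_j\gamma_j.$$

This proves the lemma. ∎

Thus the losses $\gamma_j$ add up, even if the summands $f_j$ are large at different values of $x$. The third lemma keeps their sum bounded.

**Lemma 3.3** Let $|V|+b|W|=dN$ with $d\ge4$, and let $V_1,V_2\subset V$ be disjoint sets of size $N$. Let $P(x,w)=x_{V_1}^TMx_{V_2}$ be multilinear, where the matrix $M$ depends only on the other variables. Suppose that, at all sign values of those variables,

$$\|M\|\le\frac KN,\qquad\|M\|_F^2\le\frac{K^2}{bN}.\tag{3}$$

Then there are $\sigma_1,\dots,\sigma_b\in\{\pm1\}^V$ such that $f=\sum_jP(\sigma_j\circ x,w_j)$ satisfies $|f|\le2Kd$ on the cube.

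**Proof** Let $\lambda=N/(2K)$ and let $M$ satisfy (3). Take independent uniform sign vectors $\epsilon,\epsilon'$ and an independent standard Gaussian vector $g$. Using $\cosh u\le e^{u^2/2}$ twice, we get

$$\mathbb Ee^{\lambda\epsilon^TM\epsilon'}\le\mathbb Ee^{\lambda g^TM\epsilon'}\le\mathbb Ee^{\lambda^2\|M^Tg\|^2/2}=\det(I-\lambda^2MM^T)^{-1/2}\le e^{\lambda^2\|M\|_F^2}\le e^{N/(4b)}.$$

The determinant estimate uses $\lambda^2\|M\|^2\le1/4$.

Choose the entries of the $\sigma_j$ independently and uniformly on $V_1\cup V_2$, and equal to $1$ elsewhere. At a fixed vertex the $b$ summands of $f$ are independent, so $\mathbb Ee^{\pm\lambda f}\le e^{N/4}$. Summing over both signs and all $2^{dN}$ vertices shows that, for some choice,

$$\lambda|f|\le(dN+1)\ln2+N/4\le dN$$

at every vertex. By multilinearity the bound holds on the whole cube. ∎

**Theorem 3.4** (Lower bound for polynomials) For each $d\ge3$ there is $\delta_d>0$ with the following property. For $1\le k<d$ and all sufficiently large $n$, there is a multilinear polynomial $f$ of degree $d$ with $\operatorname{osc}f=1$ such that, for every choice of $S$, every cover of $S$ by at most $e^{\delta_dn}$ boxes contains a box $R$ with

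$$\beta_k(f,R)\le\min_Sf-\delta_d\,\rho_{d,k}(n).$$

In particular, this inequality holds for $R=B$.

**Proof** By monotonicity in $k$, it suffices to treat $(d,k)=(3,2),(4,2),(4,3)$, and $(d,d-1)$ for $d\ge5$. Let $N$ be the largest power of $8$ with $dN\le n$.

In each case we construct $V,W,b$ with $|V|+b|W|=dN$, a nonempty family $\mathcal E$ of $d$-subsets of $V\cup W$ that all meet $W$, and a $k$-admissible vector $\zeta=(\zeta_V,\zeta_W)$. They will have the following properties, with $K$ depending only on $d$.

(a) For $e\in\mathcal E$ we have $\zeta^e=-1$, and $\mathbb E\zeta^A=0$ for each proper subset $A$ of $e$ that meets $W$.

(b) Each element of $V$ lies in at most $K|\mathcal E|/N$ members of $\mathcal E$. Each element of $W$ lies in at most $Kb|\mathcal E|/N$ members.

When $k=d-1$, the second part of (a) follows from admissibility.

Given these data and sign vectors $\sigma_j$, put

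$$P(x,w)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}(x,w)^e,\qquad f=\sum_{j=1}^bP(\sigma_j\circ x,w_j).$$

Apply Lemma 3.2 with $(\xi^j,\omega^j)=(\sigma_j\circ\zeta_V,\zeta_W)$. Let $r_{j,a}$ be the radius of the coordinate that corresponds to $a\in V\cup W$ in the $j$-th summand. Expand each rescaled monomial over the subsets $A$ of $e$. Subsets not meeting $W$ cancel in $\gamma_j$, and by (a) only $A=e$ contributes among the others. So

$$\gamma_j=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\prod_{a\in e}r_{j,a}\ge1-\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\sum_{a\in e}(1-r_{j,a}).$$

By (b),

$$\sum_j\gamma_j\ge b\Big(1-\frac KN\sum_i(1-r_i)\Big).$$

By Lemma 3.1, any cover by at most $e^{N/(4K)}$ boxes contains a box $R$ with $\sum_j\gamma_j\ge b/2$. Let $\mu=\max_B|f|$. Since $f$ is nonconstant and $\operatorname{osc}f\le2\mu$,

$$\frac{\min_Sf-\beta_k(f,R)}{\operatorname{osc}f}\ge\frac b{4\mu}-1.\tag{4}$$

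It remains to construct the data so that $b/\mu$ is at least a constant times $\rho_{d,k}(N)$. Below, $\eta,\epsilon_1,\epsilon_2,\dots$ are uniform signs and $\chi$ is a uniform character of the indicated group, all independent. The sign $\eta$ multiplies exactly the coordinates in $W$, which gives the symmetry required for admissibility.

*Case 1.* $(d,k)=(3,2)$. Take $|V|=N$, $W=\{y,z\}$, $b=N$ and $K=1$. Let $\mathcal E$ consist of all sets $\{a,y,z\}$ with $a\in V$, and put

$$\zeta_a=\epsilon_1,\qquad\zeta_y=\eta,\qquad\zeta_z=-\eta\epsilon_1.$$

Admissibility, (a) and (b) are immediate. Let the $\sigma_j$ be the rows of an $N\times N$ Hadamard matrix $H$. Then $|f|\le\|Hx\|_1/N\le\sqrt N$, so $b/\mu\ge\sqrt N$.

*Case 2.* $(d,k)=(4,2)$. Take $V=V_1\cup V_2$ with disjoint parts of size $N$, $W=\{y,z\}$, $b=N$ and $K=1$. Let $\mathcal E$ consist of all sets $\{a_1,a_2,y,z\}$ with $a_i\in V_i$, and put

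$$\zeta_a=\epsilon_i\ \ (a\in V_i),\qquad\zeta_y=\eta,\qquad\zeta_z=-\eta\epsilon_1\epsilon_2.$$

Any three of $\epsilon_1,\epsilon_2,\zeta_y,\zeta_z$ are independent and uniform. This gives admissibility and (a), and (b) is clear. The matrix $M$ has entries $\pm N^{-2}$, so (3) holds. Lemma 3.3 gives $b/\mu\ge N/8$.

*Case 3.* $(d,k)=(4,3)$. Let $G$ be a vector space over $\mathbb F_2$ with $s=N^{1/3}$ elements. Let $V$ consist of two copies $V_1,V_2$ of $G^3$, and $W$ of two copies $Y,Z$ of $G$. Take $b=s^2$ and $K=1$. For each $\alpha\in G^3$ and $p,q\in G$, include in $\mathcal E$ the set formed by

$$\alpha\in V_1,\qquad\alpha+(p,q,0)\in V_2,\qquad p\in Y,\qquad q\in Z.$$

Then $|\mathcal E|=s^5$. Elements of $V$ lie in $s^2$ members and elements of $W$ in $s^4$ members, which is (b). With $\chi$ a character of $G^3$, put

$$\zeta_\alpha=\epsilon_i\chi(\alpha)\ \ (\alpha\in V_i),\qquad\zeta_p=\eta\chi(p,0,0)\ \ (p\in Y),\qquad\zeta_q=-\eta\epsilon_1\epsilon_2\chi(0,q,0)\ \ (q\in Z).$$

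Then $\zeta^e=-1$ for all $e\in\mathcal E$.

Averaging over $\epsilon_1,\epsilon_2,\eta$ shows that $\mathbb E\zeta^A=0$ unless the intersections of $A$ with $V_1,V_2,Y,Z$ all have sizes of the same parity. If $1\le|A|\le3$, this leaves only two distinct elements of one class. In that case $\zeta^A$ is the value of $\chi$ at a nonzero element and again has mean zero. So $\zeta$ is $3$-admissible.

Each row and column of $M$ has $s^2$ nonzero entries, all equal to $\pm s^{-5}$. Thus $\|M\|\le s^{-3}=1/N$ and $\|M\|_F^2=s^{-5}=1/(bN)$. Lemma 3.3 gives $b/\mu\ge N^{2/3}/8$.

*Case 4.* $d\ge5$ and $k=d-1$. Put $m=d-2$, $t=m-2$ and $K=(2m)^t$. Take $W=\{y,z\}$ and $b=N$. Let $\mathbb F$ be a field of characteristic two with $mN<|\mathbb F|\le2mN$. Let $V$ be the union of disjoint $N$-subsets $V_1,\dots,V_m$ of $\mathbb F\setminus\{0\}$. Give $a\in V$ the label

$$\ell(a)=(a,a^3,\dots,a^{2t-1})\in\mathbb F^t.$$

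No nonempty set of at most $2t$ elements has label sum zero. Otherwise, by squaring, its power sums of orders $1,\dots,2t$ would all vanish, contradicting the nonsingularity of a Vandermonde matrix.

There are $N^m$ sets with one element in each $V_i$. Hence some $\tau\in\mathbb F^t$ is the label sum of at least $N^m/|\mathbb F|^t\ge N^2/K$ of them. Form $\mathcal E$ by adding $y$ and $z$ to each of these sets.

Two distinct members of $\mathcal E$ share at most one element of $V$. Indeed, their symmetric difference has label sum zero, so it has more than $2t=2(m-2)$ elements. Consequently each element of $V$ lies in at most $N\le K|\mathcal E|/N$ members, and (b) follows. Also, each entry of $M$ has absolute value at most $1/|\mathcal E|\le K/N^2$, so (3) holds.

With $\chi$ a character of $\mathbb F^t$, put

$$\zeta_a=\epsilon_i\chi(\ell(a))\ \ (a\in V_i),\qquad\zeta_y=\eta,\qquad\zeta_z=-\eta\epsilon_1\cdots\epsilon_m\chi(\tau).$$

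Then $\zeta^e=-1$ for $e\in\mathcal E$. To check admissibility, take a set of at most $k=m+1$ indices that meets $W$, and a nonempty subset $A$ of it.

- If $A$ contains exactly one of $y,z$, then $\eta$ occurs once in $\zeta^A$.
- If $A$ contains both, then it misses some $V_i$, and $\epsilon_i$ occurs once.
- If $A\subset V$ has odd size, then some $\epsilon_i$ occurs an odd number of times.
- If $A\subset V$ has even size, then $|A|\le2\lfloor m/2\rfloor\le2t$, because $m\ge3$. So $\chi$ is evaluated at a nonzero label sum.

In every case $\mathbb E\zeta^A=0$. Lemma 3.3 gives $b/\mu\ge N/(2Kd)$.

Since $N>n/(8d)$, the theorem follows from (4) after dividing $f$ by $\operatorname{osc}f$. ∎

***Remark* 2** The labels in Case 4 are the BCH construction of limited independence in Alon, Babai and Itai [12]. Using limited independence against local relaxations is an established idea in constraint satisfaction; see Ref. [13]. The Gaussian comparison in Lemma 3.3 is the usual one behind the Hanson–Wright inequality [14].

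For $k\le2$ there is a simple explicit quartic.

**Example 3.5** Let $H$ be an $N\times N$ Hadamard matrix, let $n=4N$, and let

$$f(x,x',y,z)=\frac1{N^2}\sum_{j=1}^Ny_jz_j(Hx)_j(Hx')_j.$$

The Cauchy–Schwarz inequality gives $|f|\le1$ on $B$. Taking $x=x'$ equal to the first row of $H$ and $y_1z_1=-1$ shows that $\min_Sf=-1$. This is Case 2 with Hadamard rows as sign vectors, and $\gamma_j=1$ on $B$. Hence $\beta_2(f,B)\le1-N$.

Thus no constant matrix in place of the diagonal matrix of Ref. [1] yields a bound above $1-N$, even if the resulting mixed integer quadratic problem is solved exactly.

Theorem 3.4 also shows that [SC$_k$] can fail for an almost affine objective with a sharp minimum.

**Corollary 3.6** Let $d\ge3$, $1\le k<d$, and let $n$ be sufficiently large. There are a vertex $\bar x$ of $B$ and a polynomial $F$ of degree $d$ such that, for the affine function $l(x)=\frac1{2n}\sum_i(1-\bar x_ix_i)$,

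$$\operatorname{osc}(F-l)=\frac2{\delta_d\rho_{d,k}(n)},\qquad F(x)-F(\bar x)\ge\frac{\|x-\bar x\|_1}{2n}\quad(x\in B),$$

and every cover of $S$ by at most $e^{\delta_dn}$ boxes contains a box $R$ with $\beta_k(F,R)\le F(\bar x)-1$.

**Proof** Take $f$ from Theorem 3.4 and a vertex $\bar x$ that minimizes it on $B$. Put $F=l+\varepsilon f$, where $\varepsilon=2/(\delta_d\rho_{d,k}(n))$. On $B$ we have $l(x)=\|x-\bar x\|_1/(2n)\in[0,1]$, which gives the two displayed properties. Replacing $h$ by $h-l$ shows that $\beta_k(F,R)\le\varepsilon\beta_k(f,R)+1$. For the box given by Theorem 3.4, this is at most $F(\bar x)-1$. ∎

A polynomial of degree $d$ is itself $d$-local, so the restriction $k<d$ cannot be removed. For the general smooth objectives of Ref. [1], the obstruction extends to much larger $k$.

**Theorem 3.7** (Lower bound for smooth functions) There is an absolute constant $\delta>0$ with the following property. For all sufficiently large $n$, there is $f\in C^\infty(\mathbf R^n)$ with

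$$\operatorname{osc}f\le1,\qquad|v^T\nabla^2f(x)v|\le\|v\|_\infty^2\quad(x\in B,\ v\in\mathbf R^n),\tag{5}$$

such that, for every $S$ and every $k\le\delta n$, every cover of $S$ by at most $e^{\delta n}$ boxes contains a box $R$ with $\beta_k(f,R)\le\min_Sf-\delta n$.

**Proof** Let $N=\lfloor n/3\rfloor$ and $G=\mathbb F_2^{\lfloor N/50\rfloor}$. Choose $g_0,\dots,g_N\in G$ and $\sigma_1,\dots,\sigma_N\in\{\pm1\}^N$ independently and uniformly. For a character $\chi$ of $G$, put

$$u_{j,\chi}=\sigma_j\circ(\chi(g_1),\dots,\chi(g_N)).$$

For a small absolute constant $\delta'>0$, the following hold with probability tending to one.

(i) $u_{j,\chi}^Tu_{j',\chi'}\le N/4$ whenever $(j,\chi)\ne(j',\chi')$.

(ii) $\sum_{a\in A}g_a\ne0$ whenever $1\le|A|\le\delta'N$.

Indeed, the inner product in (i) is a sum of $N$ independent uniform signs, and it is determined by $j,j'$ and $\chi\chi'$. By Hoeffding's inequality, (i) fails with probability at most $N^2|G|e^{-N/32}$. Property (ii) fails with probability at most $|G|^{-1}\sum_{i\le\delta'N}\binom{N+1}i$. Fix a choice satisfying both.

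Let $\theta:\mathbf R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[7/8,\infty)$. Define $f=\sum_{j=1}^Nf_j$, where

$$f_j(x,y_j,z_j)=-y_jz_j\sum_\chi\chi(g_0)\,\theta\big(u_{j,\chi}^Tx/N\big).$$

For two of the vectors $u,u'$ with different indices and $x\in[-1,1]^N$, property (i) gives

$$(u+u')^Tx\le\|u+u'\|_1=N+u^Tu'\le5N/4.$$

So at most one pair $(j,\chi)$ has $u_{j,\chi}^Tx\ge3N/4$. Near each point of $B$, therefore, at most one term of $f$ is nonzero. Hence on $B$ we have $|f|\le1$ and $|v^T\nabla^2f\,v|\le L\|v\|_\infty^2$, where $L=2+4\|\theta'\|_\infty+\|\theta''\|_\infty$.

Take $\chi$ and a sign $\eta$ independent and uniform, and put $\xi^j=u_{j,\chi}$ and $\omega^j=(\eta,\eta\chi(g_0))$. A nonempty product of at most $k\le\delta'N$ coordinates either contains $\eta$ once or, by (ii), is the value of $\chi$ at a nonzero element. Thus $(\xi^j,\omega^j)$ is $k$-admissible.

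A cover by at most $e^{N/32}$ boxes contains a box $R$ with $\sum_i(1-r_i)\le N/16$. Since $|c_i|\le1-r_i$, in the shared coordinates we have

$$(\xi^j)^T(c+r\circ\xi^j)\ge N-2\sum_i(1-r_i)\ge7N/8.$$

It follows that

$$\tilde f_j(\xi^j,y,z)=-\chi(g_0)(c_{y_j}+r_{y_j}y)(c_{z_j}+r_{z_j}z).$$

So $\gamma_j=r_{y_j}r_{z_j}$, and $\sum_j\gamma_j\ge15N/16$. Lemma 3.2 gives $\beta_k(f,R)\le\min_Sf+2-15N/16$. The function $f/L$ has the required properties. ∎

***Remark* 3** Theorems 3.4 and 3.7 give exponential lower bounds for every branch-and-bound method whose leaves are boxes covering $S$ and whose leaf bounds come from the stated $k$-local splittings. The splitting may be chosen anew at each leaf. The theorems do not cover other branching rules, or underestimators $h$ for which $f-h$ is not convex.

## 4 Upper bounds for sufficient global optimality conditions

In this section we show that all the orders above are attained. Suppose that $g$ is $k$-local, $f+g$ is convex on $B$, and $0\le g\le\Gamma$ on $B$. Taking $h=-g$ gives

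$$\min_Sf-\beta_k(f,B)\le\operatorname{osc}f+\Gamma.\tag{6}$$

Under (5) we may take $g=\|x\|^2/2$, so the gap is at most $1+n/2$. Thus the order in Theorem 3.7 is sharp.

For polynomials we use a multilinear form of Grothendieck's inequality. Inequalities of this type are known; see Ref. [15]. We include a proof of the version needed here. It rests on two standard facts.

- *Grothendieck's inequality* [16]. For a real matrix $(a_{ij})$ and vectors $p_i,q_j$ in the unit ball of a real Hilbert space, $\sum a_{ij}\langle p_i,q_j\rangle\le2\max_{s_i,t_j=\pm1}\sum a_{ij}s_it_j$.
- *Gaussian hypercontractivity* [17]. A polynomial $Z$ of degree at most $m$ in Gaussian variables satisfies $\mathbb EZ^4\le9^m(\mathbb EZ^2)^2$. By Hölder's inequality, this implies $(\mathbb EZ^2)^{1/2}\le3^m\mathbb E|Z|$.

**Lemma 4.1** Let $T$ be an $(m+1)$-linear form on $\mathbf R^n$ with $|T|\le1$ on $B^{m+1}$. Let $X_1,\dots,X_m\succeq0$ have diagonal entries at most $1$. Let $e_j$ be the $j$-th unit vector, and let $T_j$ be the coefficient tensor of

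$$(u_1,\dots,u_m)\mapsto T(e_j,X_1^{1/2}u_1,\dots,X_m^{1/2}u_m).$$

Then $\sum_j\|T_j\|_F\le6^m$.

**Proof** Let $g_i$ be independent centered Gaussian vectors with covariances $X_i$. For any integrable $\mathbf R^n$-valued function $a$ on a measure space,

$$\mathbb E\int|a^Tg_i|\le\int\|X_i^{1/2}a\|\le2\max_{u\in B}\int|a^Tu|.$$

For simple functions the second inequality is Grothendieck's inequality, because the columns of $X_i^{1/2}$ have norm at most $1$. The general case follows by approximation. Applying this to each of the last $m$ arguments in turn gives

$$\sum_j\mathbb E|T(e_j,g_1,\dots,g_m)|\le2^m\max_{u_1,\dots,u_m\in B}\sum_j|T(e_j,u_1,\dots,u_m)|\le2^m.$$

The second moment of $T(e_j,g_1,\dots,g_m)$ is $\|T_j\|_F^2$, so hypercontractivity completes the proof. ∎

**Theorem 4.2** (Matching upper bound) For each $d\ge3$ there is $C_d$ such that, for $1\le k<d$, every $n$ and $S$, and every polynomial $f$ of degree at most $d$,

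$$\min_Sf-\beta_k(f,B)\le C_d\,\rho_{d,k}(n)\operatorname{osc}f.$$

This estimate is achieved by a diagonal quadratic $h$ if $(d,k)\ne(4,3)$, and by a $3$-local polynomial $h$ of degree at most four if $(d,k)=(4,3)$.

**Proof** We may assume $\operatorname{osc}f=1$ and $|f|\le1$ on $B$. The homogeneous parts $f_m(x)$ are the coefficients of the polynomial $t\mapsto f(tx)$, which is bounded on $[-1,1]$. So they are bounded on $B$ by a constant depending only on $d$. The same is then true of the form $F(x_0,x)=\sum_mx_0^{d-m}f_m(x)$ on $[-1,1]^{n+1}$.

By polarization, the second derivative of $F$ at $\hat x$ in direction $v$ equals $C_d'\,T(\hat x,\dots,\hat x,v,v)$, where $T$ is symmetric, $d$-linear and bounded by $1$ on the cube. A function that convexifies $F$ gives one for $f$ on setting $x_0=1$. We therefore rename $n+1$ as $n$. By (6), it suffices to find $g$ of the stated type with $0\le g\le O(\rho_{d,k}(n))$ on $B$ and

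$$v^T\nabla^2g(x)v\ge|T(x,\dots,x,v,v)|,\qquad x\in B,\ v\in\mathbf R^n.\tag{7}$$

We will use the following consequence of the minimax theorem and compactness. Consider a family of affine functions on a compact convex set $\mathcal K$. If every finite convex combination of them is nonnegative somewhere on $\mathcal K$, then they are all nonnegative at a common point. Accordingly, $(x,v)$ below is an arbitrary finitely supported random pair with $x\in B$ and $\|v\|^2=n$, and $\tau=\max_j\mathbb Ev_j^2\ge1$.

*Case 1.* $\rho_{d,k}(n)=n$. The right side of (7) is at most $\|v\|_\infty^2$, so $g=\|x\|^2/2$ suffices.

*Case 2.* $d=3$. Let $\mathcal K=\{D\in\mathbf R^n:D\ge0,\ \sum_jD_j\le36\sqrt n\}$. We seek $D\in\mathcal K$ with $\sum_jD_jv_j^2\ge|T(x,v,v)|$ for all $x\in B$ and all $v$. Then $g=\frac12\sum_jD_jx_j^2$ satisfies (7).

The maximum of $\mathbb E\sum_jD_jv_j^2$ over $\mathcal K$ is $36\sqrt n\,\tau$. After dividing $v$ by $\sqrt\tau$, we must show that $\mathbb E|T(x,v,v)|\le36\sqrt n$ when $X=\mathbb Evv^T$ has diagonal entries at most $1$.

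Using the pseudoinverse, write $v=X^{1/2}\xi$ with $\mathbb E\xi\xi^T\preceq I$. Apply Lemma 4.1 with $X_1=X_2=X$. The number $\mathbb E|\xi^TT_j\xi|$ is at most the sum of the absolute eigenvalues of the symmetric matrix $T_j$. Therefore

$$\mathbb E|T(x,v,v)|\le\sum_j\mathbb E|\xi^TT_j\xi|\le\sqrt n\sum_j\|T_j\|_F\le36\sqrt n.$$

*Case 3.* $(d,k)=(4,3)$. Put $L=108n^{2/3}$. Let $\mathcal K$ be the compact convex set of all $(D_j,P_j)_{j=1}^n$ with

$$D_j\ge0,\qquad P_j\succeq0,\qquad\sum_jD_j\le L,\qquad\max_{x\in B}\sum_jx^TP_jx\le L.$$

Write $p_j(x)=D_j+x^TP_jx$. We claim that some point of $\mathcal K$ satisfies

$$\sum_jp_j(x)v_j^2\ge|T(x,x,v,v)|,\qquad x\in B,\ v\in\mathbf R^n.\tag{8}$$

For a random pair as above, let $W_j=\mathbb E[v_j^2xx^T]$. The dual semidefinite programs

$$\max\Big\{\sum_j\langle P_j,W_j\rangle:P_j\succeq0,\ \sum_jP_j\preceq\operatorname{diag}(\lambda),\ \sum_i\lambda_i=1\Big\},$$

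$$\min\big\{\theta:X\succeq W_j\text{ for all }j,\ X_{ii}=\theta\text{ for all }i\big\}$$

are both strictly feasible. So they attain a common value $\theta$. Let $X$ be optimal, and put $\kappa=\max\{\tau,\theta\}$. Using only the $D_j$ or only the $P_j$, we find a point of $\mathcal K$ with $\mathbb E\sum_jp_j(x)v_j^2\ge L\kappa$.

Divide $v$ by $\sqrt\kappa$ and $X$ by $\kappa$. It now suffices to prove $\mathbb E|T(x,x,v,v)|\le L$ under the conditions

$$0<\|v\|^2\le n,\qquad\mathbb E[v_j^2xx^T]\preceq X,\qquad X_{ii}\le1.$$

These conditions force $x$ to lie in the range of $X$ almost surely. Using the pseudoinverse, write $x=X^{1/2}\xi$ with $\mathbb E[v_j^2\xi\xi^T]\preceq I$ for every $j$.

Let $t=6n^{1/3}$. Split $v=v'+v''$, where $v'$ retains the coordinates of absolute value at most $t$. Put $u=v+v'$, so that $\|u\|\le2\sqrt n$. By symmetry of $T$,

$$T(x,x,v,v)=T(x,x,v',v')+T(v'',u,x,x).$$

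The first term has absolute value at most $t^2$. Let $s$ be the sign of the second, and take $T_j$ from Lemma 4.1 with $(X_1,X_2,X_3)=(I,X,X)$. Then

$$\mathbb E|T(v'',u,x,x)|=\sum_j\langle T_j,M_j\rangle,\qquad M_j=\mathbb E[s\,v_j''\,u\otimes\xi\otimes\xi].$$

Let hats denote an independent copy. Since $|v_j''|\le v_j^2/t$,

$$\begin{aligned}\|M_j\|_F^2&=\mathbb E\big[s\hat s\,v_j''\hat v_j''\,(u^T\hat u)(\xi^T\hat\xi)^2\big]\\&\le\frac{4n}{t^2}\,\mathbb E\big[v_j^2\hat v_j^2(\xi^T\hat\xi)^2\big]=\frac{4n}{t^2}\big\|\mathbb E[v_j^2\xi\xi^T]\big\|_F^2\le\frac{4n^2}{t^2}.\end{aligned}$$

Hence $\mathbb E|T(x,x,v,v)|\le t^2+6^3\cdot2n/t=L$. This proves (8).

Finally, let

$$g(x)=\sum_j(8+x_j^2)\,p_j(x).$$

Each monomial of $g$ involves at most three variables, and $0\le g\le18L$ on $B$. Moreover,

$$v^T\nabla^2g(x)v=\sum_j\big[2v_j^2p_j(x)+8x_jv_j\,x^TP_jv+2(8+x_j^2)\,v^TP_jv\big].$$

For $x\in B$, the Cauchy–Schwarz inequality gives

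$$|8x_jv_j\,x^TP_jv|\le8|v_j|\sqrt{p_j(x)\,v^TP_jv}\le v_j^2p_j(x)+16\,v^TP_jv.$$

So $v^T\nabla^2g(x)v\ge\sum_jp_j(x)v_j^2$, and (7) follows from (8). ∎

***Remark* 4** Theorem 4.2 is an existence result, and no claim is made about the cost of finding $h$. Together with Theorem 3.4, it shows that the diagonal quadratics of Ref. [1] have the best possible worst-case order among all $(d-1)$-local functions when $d=3$ or $d\ge5$. For $d=4$ they are optimal in the same sense among $2$-local functions, while terms in three variables lower the order from $n$ to exactly $n^{2/3}$.
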